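# Beyond Infinite Contexts: In-Context TD Emerges at the Cube Root of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax Transformers can run temporal difference (TD) learning in context, and the parameters that do so minimize a TD pretraining loss as the context length tends to infinity. We ask how short the context can be when the architecture may be chosen freely. The answer is the cube root of the horizon $H=1/(1-\gamma)$. For regular families of tasks, we determine the exact limiting error of the best zero of the pretraining loss over all networks with a trainable output scale. This error vanishes if and only if the context length $n$ satisfies $n\gg H^{1/3}$. For $m$-step targets with $m\le H$, the threshold is $\min\{(mH)^{1/3},H/m\}$, so longer returns hurt before they help. We then show that the softmax Transformer attains the cube root once a fixed positional bias is added to its logits. Pretraining then has a locally attracting rest point at which the network runs TD with nearly the correct reward scale and horizon. Without the bias, the same Transformer can fail at every depth throughout $H^{1/3}\ll n\ll H^{1/2}$.

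## 1 Introduction

In in-context reinforcement learning (ICRL), a pretrained network with frozen weights solves a new task by reading experience from that task. Policy evaluation is the case best understood. Wang et al. (2025a) show that linear attention can run TD across its layers. Xie et al. (2026a) do the same for softmax attention and call the resulting computation softmax in-context TD (softmax ICTD).

Both works pretrain the network by TD as well. A window of $n$ transitions slides along a trajectory, and the prediction on each window is moved toward a target computed from the next window. Xie et al. (2026a, Theorem 3) bound the resulting loss at their parameters, up to constants, by
$$
(1-c)^L+\sqrt{\log n/n}+L(2+\gamma)^{2L}/n,\qquad c<(1-\gamma)/2,
$$
where $L$ is the depth. This expression is small only if $n$ is exponential in the horizon $H=1/(1-\gamma)$.

Estimation itself requires no such length. On a chain that mixes quickly, $n$ transitions determine $v_\pi/H$ to within $O(n^{-1/2})$, whatever the horizon. Any dependence on $H$ therefore comes from pretraining. This raises three questions.

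- **(Q1)** What is the shortest context with which TD pretraining can succeed, over all architectures?
- **(Q2)** Can softmax ICTD emerge at that length?
- **(Q3)** Does the Transformer need positional information to get there?

The answers depend on how much a prediction moves when its window slides. Pretraining penalizes the square of this movement with a weight of order $H$. A flat average over the window moves by $1/n$, whereas an average that fades at both ends moves by only $n^{-3/2}$.

For (Q1), we prove a Cramér–Rao inequality showing that no informative function of the window moves less than this. It gives the threshold $H^{1/3}$, the exact error at the threshold, and the extension to multi-step targets (Theorem 1). For (Q2), we add a fixed positional bias to softmax ICTD and prove emergence for $n\ge CH^{1/3}$ (Theorem 2). For (Q3), we show that networks that ignore the order of transitions cannot reach this length (Theorem 3).

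## 2 Background

We write $\|X\|=(\mathbb E X^2)^{1/2}$ for random variables and $|\cdot|$ for the Euclidean norm. We assume $\gamma\ge1/2$. The constants $C,c>0$, and those in $O(\cdot)$, may change between lines. They depend on the task distribution but not on $n,m,L,\gamma$ or the network.

### 2.1 Policy Evaluation

A task consists of a transition matrix $P$ on a fixed finite set $\mathcal S$, a reward $r:\mathcal S\to[-1,1]$, and features $x:\mathcal S\to\mathbb R^d$. Tasks are drawn from a distribution $\Delta$. The following assumption holds throughout.

**Assumption 2.1.** The matrices $P$ lie in a compact set of irreducible aperiodic transition matrices.

Thus the stationary law $\mu$ satisfies $\mu(s)\ge c$, and $|P^k(s,s')-\mu(s')|\le C\lambda^k$ for a common $\lambda<1$. The time reversal $P^*$ obeys the same bound.

Given the task, $(S_t)_{t\in\mathbb Z}$ is a stationary trajectory and $R_{t+1}=r(S_t)$. The value function is $v_\pi=(I-\gamma P)^{-1}r$, and the mean reward is $\rho=\mu^\top r$. They satisfy
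$$
\mu^\top v_\pi/H=\rho,\qquad \max_s|v_\pi(s)/H-\rho|\le C/H. \tag{1}
$$

The prompt $Z^{(t)}$ contains the features of $S_t,\dots,S_{t+n}$ and the rewards $R_{t+1},\dots,R_{t+n}$. A network maps it to an estimate $v(Z^{(t)};\theta)$ of $v_\pi(S_{t+n})$. We call $f=v/H$ the *predictor*, write $f_t=f(Z^{(t)})$, and measure the normalized mean square value error
$$
\mathrm{Err}(f)=\mathbb E\big[(f_0-v_\pi(S_n)/H)^2\big].
$$

### 2.2 Reinforcement Pretraining

For $m\ge1$, the $m$-step TD error and the norm of the expected update (NEU) are
$$
\delta=\sum_{j=0}^{m-1}\gamma^jR_{n+1+j}+\gamma^mv(Z^{(m)};\theta)-v(Z^{(0)};\theta),
\qquad
J(\theta)=\big\|\mathbb E[\delta\,\nabla_\theta v(Z^{(0)};\theta)]\big\|_1 .
$$
The case $m=1$ is the loss of Xie et al. (2026a). The zeros of $J$ are the rest points of expected semi-gradient pretraining.

### 2.3 Softmax ICTD

The looped softmax Transformer of Xie et al. (2026a) has parameters $\theta=(u,B)\in\mathbb R^3\times\mathbb R^{d\times d}$. Starting from $v_0=0$, its layers compute
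$$
v_{l+1}(s)=v_l(s)+\sum_{k=1}^nK_k(s)\big[u_1R_k+u_2\gamma v_l(S_k)+u_3v_l(S_{k-1})\big], \tag{2}
$$
$$
K_k(s)=\frac{w_k\exp(x(S_{k-1})^\top Bx(s))}{\sum_jw_j\exp(x(S_{j-1})^\top Bx(s))},
$$
and its output is $v_L(S_n)$. The choice $u=(1,1,-1)$ gives weighted softmax TD.

In their model $w_k=1/n$. We allow any fixed positive weights summing to one, which amounts to adding $\log w_k$ to the logit of the $k$-th key. Since this bias does not depend on the query, columns with the same state still receive the same update, and (2) remains exact. We set $w_k=0$ outside $\{1,\dots,n\}$.

## 3 No Architecture Learns Below the Cube Root

We first answer (Q1). A network has a *trainable gain* if, for each $\theta$, some vector $\omega$ satisfies $\omega^\top\nabla_\theta v=v$ on every prompt. Every network with a trainable linear output layer has this property. So does (2), because its output is linear in $u_1$.

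Define
$$
\Gamma=\frac{\gamma^m}{1-\gamma^m},\qquad
\bar R=\frac{\sum_{j<m}\gamma^jR_{n+1+j}}{\sum_{j<m}\gamma^j},\qquad
\zeta(f)=\Big|\,\|f_0\|^2+\frac\Gamma2\|f_m-f_0\|^2-\mathbb E[\bar Rf_0]\,\Big|.
$$
We call $f$ *balanced* if $\zeta(f)=0$.

**Lemma 1.** A network with a trainable gain satisfies $\zeta(f)\le\|\omega\|_\infty J(\theta)/H$. The predictors given by NEU zeros of such networks are exactly the balanced ones. Moreover, every predictor satisfies
$$
\Gamma\|f_m-f_0\|^2\le\tfrac12+2\zeta(f). \tag{3}
$$

See Appendix B.1 for the proof. The best error that pretraining can rest at, over all of these architectures, is therefore
$$
\mathrm{Err}^*(n,m,\gamma)=\inf\{\mathrm{Err}(f):f\text{ is balanced}\}.
$$
We compute it for families with unknown dynamics.

**Assumption 3.1.** The reward and the features are fixed, and $x$ is injective. The transition matrix is $P_p$, where $p$ has a density bounded above and away from zero on a bounded open convex set $\Omega$. The map $p\mapsto P_p$ is affine and injective, and the set of positive entries of $P_p$ is the same for all $p\in\overline\Omega$. The mean reward $\rho(p)$ is not constant.

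A subscript $p$ denotes conditioning on the task. Let $\ell_k=\nabla_p\log P_p(S_{k-1},S_k)$ be the score of one transition. The Fisher information $\mathcal I(p)=\mathbb E_p[\ell_k\ell_k^\top]$ is bounded and uniformly positive definite. For $F$ in the Sobolev space $W^{1,2}(\Omega)$, put
$$
\mathcal D(F)=\mathbb E\big[\nabla F(p)^\top\mathcal I(p)^{-1}\nabla F(p)\big].
$$

For $1\le j\le m$, let $N_j$ count the integers in $[1,n]$ that are congruent to $j$ modulo $m$. Define $q$ by
$$
\frac1q=\sum_{j=1}^m\frac{N_j(N_j+1)(N_j+2)}{12}.
$$
With $\bar N=\lceil n/m\rceil$, each $N_j$ is $\bar N-1$ or $\bar N$. Since the $N_j$ sum to $n$,
$$
n\bar N^2/12\le1/q\le n\bar N^2/2. \tag{4}
$$

**Lemma 2 (Cramér–Rao inequality for a sliding window).** Under Assumption 3.1, let $f$ be any predictor and let $F(p)=\mathbb E_pf_0$. For every $p\in\Omega$,
$$
q\,\nabla F(p)^\top\mathcal I(p)^{-1}\nabla F(p)\le\big(1+Cn^{-1/2}\big)\,\|f_m-f_0\|_p^2 .
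$$

The proof is given in Appendix B.2. For $m=1$ we have $q\sim12/n^3$. A predictor that responds to the dynamics must therefore move by order $n^{-3/2}$ per step, while (3) allows a balanced predictor to move by only order $H^{-1/2}$.

The comparison is governed by $\Gamma q/2$, which is asymptotic to $6H/n^3$ when $m=1$. For $0\le\kappa<\infty$, define
$$
e(\kappa)=\min\Big\{\|F-\rho\|^2:\ F\in W^{1,2}(\Omega),\ \ \|F\|^2+\kappa\mathcal D(F)\le\mathbb E[\rho F]\Big\}, \tag{5}
$$
and set $e(\infty)=\operatorname{Var}(\rho)$. The latter is the limiting error of the best constant predictor.

**Theorem 1.** Suppose Assumption 3.1 holds.

1. For all $n,m,\gamma$ and every predictor $f$,
$$
\sqrt{\mathrm{Err}(f)}\ge\sqrt{\operatorname{Var}(\rho)}-C\sqrt{\frac{1+\zeta(f)}{\Gamma q}}.
$$
2. Let $n,H\to\infty$, with $m$ varying arbitrarily, so that $\Gamma q/2\to\kappa\in[0,\infty]$. Then
$$
\mathrm{Err}^*(n,m,\gamma)\to e(\kappa).
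$$
Here $e(0)=0$, and $0<e(\kappa)<\operatorname{Var}(\rho)$ for $0<\kappa<\infty$.

Appendix B.3 contains the proof. For $m\le H$ we have $\Gamma\asymp H/m$, so (4) gives $\Gamma q\asymp\min\{mH/n^3,\,H/(mn)\}$. Applying Theorem 1 along subsequences yields the threshold.

**Corollary 1.** Under Assumption 3.1, let $n,H\to\infty$ with $1\le m\le H$, and put
$$
n_*=\min\{(mH)^{1/3},\,H/m\}.
$$
Then $\mathrm{Err}^*\to0$ if and only if $n/n_*\to\infty$. Also, $\mathrm{Err}^*\to\operatorname{Var}(\rho)$ if and only if $n/n_*\to0$.

For one-step pretraining with $n\ll H^{1/3}$, no rest point is asymptotically better than ignoring the context, whatever the depth or width.

The threshold is not monotone in $m$. It rises from $H^{1/3}$ at $m=1$ to $H^{1/2}$ at $m=H^{1/2}$, and returns to $H^{1/3}$ only at $m=H^{2/3}$. The reason is that, while $m\le n$, an $m$-step target divides the weight $\Gamma$ by $m$ but multiplies the least possible squared movement by order $m^2$.

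## 4 Softmax ICTD Emerges at the Cube Root

The optimal predictor in Theorem 1 is built for the task family and has one trainable scalar. We now answer (Q2) with the Transformer (2). Take $m=1$ and
$$
w_k\ \propto\ k^2(n+1-k)^2. \tag{6}
$$
This bias depends on neither the tasks nor the discount. We drop Assumption 3.1, so rewards and features may vary with the task.

**Assumption 4.1.** Uniformly over tasks, $|x(s)|\le C$ and $\langle x(s),x(s)-x(s')\rangle\ge c$ for $s\ne s'$. In addition, $\mathbb E\rho^2>0$, and $r$ is nonconstant with positive probability.

The feature condition lets attention concentrate on matching states, as in the diagonal margin assumption of Xie et al. (2026a). The other two conditions make the reward scale and the discount identifiable.

**Theorem 2.** Under Assumption 4.1, there is a constant $C_0$ with the following property. Suppose
$$
H\ge C_0,\qquad n\ge C_0H^{1/3},\qquad B=bI_d\ \text{ with }\ b\ge C_0\log n,
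$$
and put $\varepsilon=1/n+H/n^3$. For the Transformer (2) with weights (6), there is a vector $\hat u=(\hat u_1,\hat u_2,-1)$ with
$$
|\hat u_1-1|\le C\varepsilon,\qquad|\hat u_2-1|\le C\varepsilon/H,
$$
such that $\hat\theta=(\hat u,B)$ has the following properties.

1. **Loss.** For every depth $L$,
$$J(\hat\theta)\le Ce^{-cn}+CH^3e^{-L/(6H)}.$$
2. **Attraction.** Near $\hat\theta$, the limit $v_\infty=\lim_Lv_L$ exists on every prompt. With $B$ fixed, the infinite-depth pretraining flow $\dot u=\mathbb E[\delta\nabla_uv_\infty(S_n)]$ preserves $|u|$. The point $\hat u$ is a rest point of this flow and is locally exponentially stable on its sphere.
3. **Accuracy.** For $L\ge12H\log n$, both $\mathrm{Err}(f)$ and
$$
\mathbb E\max_{s,s'}\big|(v_L(s)-v_L(s'))-(v_\pi(s)-v_\pi(s'))\big|^2
$$
are at most $C(1/n+H^2/n^6)$.

The proof is in Appendix C. The network runs TD with discount $\gamma\hat u_2$, so its internal horizon is $H(1+O(\varepsilon))$. The second quantity in part 3 is not divided by $H^2$: differences between state values are recovered on their own scale.

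Small movement does not by itself prove the theorem. Cauchy–Schwarz bounds the effect of the window shift on the update by $Hn^{-3/2}$, which is too large. The main step, Lemma 4, shows that the shift has correlation only $O(n^{-3})$ with every smooth function of the weighted transition frequencies and the query state. The double zero of (6) at the recent end of the window controls the correlation with the query state.

## 5 Positional Information Is Necessary

To answer (Q3), call a predictor *order-blind* if it depends on the trajectory only through its transition counts and its last state. With $w_k=1/n$, the output of (2) is order-blind for every $u$, $B$ and $L$.

Consider the tasks with one-hot features and
$$
\mathcal S=\{-1,1\},\qquad r(s)=s,\qquad P_p(s,s')=\frac{1+ps'}2,\qquad p\sim\mathrm{Uniform}(-\tfrac12,\tfrac12). \tag{7}
$$
Here $\rho=p$, and all the preceding assumptions hold.

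**Theorem 3.** On the tasks (7) with $m=1$, every order-blind predictor satisfies
$$
\sqrt{\mathrm{Err}(f)}\ge\sqrt{\operatorname{Var}(\rho)}-C\sqrt{(1+\zeta(f))\,n^2/H}.
$$

The proof is in Appendix D. Suppose $H^{1/3}\ll n\ll H^{1/2}$. By Lemma 1, every parameter of the original Transformer with $|u_1|J(\theta)\le H$ is asymptotically no better than a constant, at any depth. With the bias (6), Theorem 2 gives vanishing loss and vanishing error on the same tasks.

The bias supplies no information about the task, since the transition counts and the last state already form a sufficient statistic. It helps by changing the rest points of pretraining.

## 6 Related Works

The closest work is Xie et al. (2026a), whose architecture and loss we use. Their emergence proof treats the predictions on two consecutive prompts as values of a single function, and takes $n\to\infty$ first. Our results concern the difference between those two functions. Sliding-window TD pretraining was introduced by Wang et al. (2025a). Wang et al. (2025b) prove emergence with a prompt that contains the exact transition model, so no window slides. Xie et al. (2026b) study linear attention with chain of thought. More recently, Mo et al. (2026) prove local convergence to in-context Q-learning under a teacher's updates, and Yu et al. (2026) pretrain on exact policy values. Neither of these two objectives bootstraps from the network's own output on a shifted prompt.

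TD is known to be biased when its input is not a Markov state (Singh et al., 1994; Allen et al., 2024). For a linear output layer, the classical approximation bound (Tsitsiklis and Van Roy, 1997), in its sharpened form, loses a factor $1/(1-\gamma^{2m})$ in squared error. From an approximation error of $1/n$, it guarantees accuracy when $n\gg H/m$. Corollary 1 shows that this is the optimal order for $m\ge H^{1/2}$, and that suitable architectures do better for $m\ll H^{1/2}$.

Several of our tools are classical. Lemma 1 uses the Dirichlet form decomposition of the TD update (Ollivier, 2018; Liu and Olshevsky, 2021). Choosing moving-average weights to minimize squared differences goes back to actuarial graduation (Henderson, 1916), and the parabolic and biweight profiles are standard smooth kernels (Müller, 1984). Lemma 2 extends this optimality from linear averages to arbitrary functions of a Markov window. We also use likelihood methods for Markov chains (Billingsley, 1961), cumulant methods for tapered time series (Brillinger, 1981), and fixed additive attention biases (Press et al., 2022).

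## 7 Conclusion

Over all architectures with a trainable gain, the critical context length for one-step TD pretraining is $H^{1/3}$. Softmax ICTD reaches this order with a fixed positional bias, and cannot in general reach it with flat weights.

The lower bounds concern the value error, which is dominated at long horizons by the level $H\rho$. They do not apply to centered values, or to rewards constructed to keep $v_\pi$ bounded, as in the experiments of Xie et al. (2026a). Theorem 2 matches the order of the threshold but not the constant, and its stability statement is local. Convergence from random initialization at this context length remains open.

## Appendix A. Auxiliary Lemmas

Fix a task. All bounds in this appendix are uniform over tasks. Let $\nu(s,s')=\mu(s)P(s,s')$. Let $\xi_k\in\mathbb R^{\mathcal S\times\mathcal S}$ be the indicator vector of $(S_{k-1},S_k)$ minus $\nu$. The weighted transition frequencies of $Z^{(t)}$ are
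$$
\hat\nu_t=\nu+\sum_kw_k\xi_{k+t}.
$$

**Lemma 3.**

1. Fix $j\ge2$, and let $X_i$ be a function of $(S_{k_i-1},S_{k_i})$ bounded by one. Then
$$|\operatorname{cum}(X_1,\dots,X_j)|\le C_je^{-c_j(\max_ik_i-\min_ik_i)}.$$
2. For every finitely supported sequence $a$ and every even $j$, we have $\mathbb E|\sum_ka_k\xi_k|^j\le C_j|a|^j$.
3. If $\max_kw_k\le C/n$, then for each fixed $\epsilon_0>0$ we have $\Pr(|\hat\nu_0-\nu|>\epsilon_0)\le Ce^{-cn}$.

*Proof.* Order the indices and let $g$ be the largest gap between consecutive ones. Replace the variables after that gap by an independent copy. This changes each joint moment by $O(\lambda^g)$ and makes the joint cumulant zero. Since $g\ge(\max k_i-\min k_i)/(j-1)$, part 1 follows.

By part 1 and the arithmetic–geometric mean inequality, the cumulant of order $i\ge2$ of any coordinate of $\sum a_k\xi_k$ is at most $C_i\sum|a_k|^i\le C_i|a|^i$ in absolute value. The moment–cumulant formula gives part 2.

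Finally, reveal $S_0,\dots,S_n$ in order. By geometric mixing, the Doob martingale of each coordinate of $\hat\nu_0$ has increments $O(1/n)$. Azuma's inequality gives part 3. ∎

**Lemma 4.** Use the weights (6), and put $D=\hat\nu_1-\hat\nu_0$. Suppose $G(y,s,s')$ and its derivatives in $y$ up to order three are bounded by one. Then
$$
\mathbb E|D|^2\le Cn^{-3},\qquad
\big|\mathbb E[G(\hat\nu_0,S_n,S_{n+1})D]\big|\le Cn^{-3}, \tag{8}
$$
$$
\mathbb E\,G(\hat\nu_0,S_n,S_{n+1})=\mathbb E\,G(\nu,S_n,S_{n+1})+O(1/n). \tag{9}
$$

*Proof.* Put $Y=\hat\nu_0-\nu$ and $\dot w_k=w_{k-1}-w_k$, so that $D=\sum_{k=1}^{n+1}\dot w_k\xi_k$. The normalizer in (6) has order $n^5$. Hence
$$
w_k\le C/n,\qquad|\dot w_k|\le C(n+2-k)/n^3,\qquad|\dot w|^2\le C/n^3,\qquad\sum_k|\dot w_k|\le C/n.
$$
Lemma 3 gives $\mathbb E|D|^2=O(n^{-3})$ and $\mathbb E|Y|^6=O(n^{-3})$.

For (9), expand $G$ to first order at $\nu$. The linear term has expectation $O(\sum_kw_ke^{-c(n+1-k)})=O(1/n)$. The remainder is $O(\mathbb E|Y|^2)=O(1/n)$.

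For the second bound in (8), expand $G$ to second order. The remainder contributes $O(\mathbb E[|Y|^3|D|])=O(n^{-3})$. Every other term is the expectation of a product of a bounded function $X$ of $(S_n,S_{n+1})$, one coordinate of $D$, and at most two coordinates of $Y$.

Expand each such expectation into products of cumulants. All factors are bounded, so it suffices to show that the factor containing $D$ is $O(n^{-3})$. We suppress coordinates. Since $\mathbb ED=0$, there are three cases.

- If the factor contains $X$, Lemma 3 bounds it by $C\sum_k|\dot w_k|e^{-c(n+1-k)}=O(n^{-3})$.
- The factor $\operatorname{cum}(D,Y,Y)$ is bounded by $C(\max_kw_k)^2\sum_k|\dot w_k|=O(n^{-3})$.
- The factor $\operatorname{cum}(D,Y)$ equals $\sum_j\operatorname{Cov}(\xi_0,\xi_j)\sum_k\dot w_kw_{k+j}$. Summation by parts gives $\sum_k\dot w_kw_k=-|\dot w|^2/2$. Also $|w_{\cdot+j}-w|\le|j||\dot w|$. The inner sum is therefore at most $(|j|+1/2)|\dot w|^2$ in absolute value. The covariances decay geometrically, so the total is $O(n^{-3})$. ∎

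## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 1

Since $\sum_{j<m}\gamma^j=H(1-\gamma^m)$,
$$
\frac{\delta}{H(1-\gamma^m)}=\bar R-f_0+\Gamma(f_m-f_0).
$$
Stationarity gives $\mathbb E[f_0(f_m-f_0)]=-\frac12\|f_m-f_0\|^2$. Therefore
$$
\zeta(f)=\frac{|\mathbb E[\delta\,v(Z^{(0)})]|}{H^2(1-\gamma^m)}.
$$
A trainable gain bounds the numerator by $\|\omega\|_\infty J(\theta)$, and the denominator is at least $H$.

Conversely, if $f$ is balanced, the one-parameter network $v=\theta Hf$ has $J(1)=0$. Finally, $\bar Rf_0-f_0^2\le1/4$ pointwise, which gives (3). ∎

### B.2 Proof of Lemma 2

Fix $p$ and put $y=\|f_m-f_0\|_p$.

**The ends of the window.** Define
$$\phi(s)=\mathbb E_p[f_0\mid S_0=s]-F,\qquad\psi(s)=\mathbb E_p[f_0\mid S_n=s]-F.$$
The Markov property gives
$$
\mathbb E_p[f_m-f_0\mid S_0]=(P^m-I)\phi(S_0),\qquad
\mathbb E_p[f_m-f_0\mid S_{n+m}]=(I-P^{*m})\psi(S_{n+m}).
$$
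On functions of $\mu$-mean zero, $(I-P^m)^{-1}=\sum_{j\ge0}P^{jm}$ is bounded uniformly in $m$. The same holds for $P^*$. Hence $\|\phi\|_\infty+\|\psi\|_\infty\le Cy$.

Since $\bar R$ depends only on $S_n,S_{n+1},\dots$, we obtain for later use
$$
\big|\mathbb E_p[\bar Rf_0]-\rho F\big|=\big|\mathbb E_p[\bar R\,\psi(S_n)]\big|\le Cy. \tag{10}
$$

**Scores.** The $\ell_i$ are martingale differences with covariance $\mathcal I$. Put $a_i=\mathbb E_p[f_0\ell_i]$ for $i\in\mathbb Z$. Then $a_i=0$ for $i>n$. For $i\le0$,
$$|a_i|=\big|\mathbb E_p[(P^{|i|}\phi)(S_i)\,\ell_i]\big|\le C\lambda^{|i|}y.$$
Differentiating the law of $(S_0,\dots,S_n)$ gives
$$
\nabla F=\sum_{i=1}^na_i+\mathbb E_p[\phi(S_0)\nabla\log\mu_p(S_0)]=\sum_{i=1}^na_i+O(y).
$$

**A test variable.** Define $t_1,\dots,t_{n+m}$ by
$$t_{j+km}=k-N_j/2\qquad(1\le j\le m,\ \ 0\le k\le N_j).$$
Then $t_{i+m}-t_i=1$ for $1\le i\le n$. Also $\sum_it_i^2=1/q$ and $|t_i|\le\bar N/2$.

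Let $T=\sum_it_i\ell_i$. Since $\mathbb E_p[f_m\ell_i]=a_{i-m}$,
$$
\mathbb E_p[(f_m-f_0)T]=\sum_{i=1}^na_i+\sum_{i=1-m}^0t_{i+m}a_i=\nabla F+O(\bar Ny).
$$
The covariance of $T$ is $\mathcal I/q$, so Cauchy–Schwarz yields
$$|\mathcal I^{-1/2}\nabla F|\le(q^{-1/2}+C\bar N)\,y.$$
By (4), $\bar N\le\sqrt{12/(nq)}$. Squaring completes the proof. ∎

### B.3 Proof of Theorem 1

**Part 1.** Jensen's inequality and (1) give
$$
\sqrt{\mathrm{Err}(f)}\ge\|F-\rho\|\ge\sqrt{\operatorname{Var}(\rho)}-\sqrt{\operatorname{Var}(F)}. \tag{11}
$$
The Poincaré inequality on $\Omega$, Lemma 2 and (3) give
$$
\operatorname{Var}(F)\le C\mathcal D(F)\le\frac{C\|f_m-f_0\|^2}q\le\frac{C(1+\zeta(f))}{\Gamma q}.
$$

**The variational problem.** For $\kappa=0$, the minimizer of (5) is $\rho$, and it meets the constraint with equality.

Let $0<\kappa<\infty$. The feasible set is nonempty, bounded, closed and convex in $W^{1,2}(\Omega)$, so a minimizer $F_\kappa$ exists. The smooth function $\rho$ is infeasible because $\mathcal D(\rho)>0$. Hence $e(\kappa)>0$.

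For small $t>0$, the function $\mathbb E\rho+t(\rho-\mathbb E\rho)$ is feasible. Hence $e(\kappa)<\operatorname{Var}(\rho)$, and in particular $F_\kappa\ne0$. The constraint is an equality at $F_\kappa$, since otherwise a small move toward $\rho$ would lower the objective.

**The case $\kappa=\infty$.** Part 1 gives the lower bound. The constant predictor $\mathbb E\rho$ is balanced, and its error tends to $\operatorname{Var}(\rho)$ by (1).

**Lower bound for $0<\kappa<\infty$.** Take any sequence of balanced predictors, with conditional means $F^{(n)}$. Since $q\le12/n$, we have $\Gamma\to\infty$. Thus $\|f_m-f_0\|\to0$ by (3). Insert Jensen's inequality, Lemma 2 and (10) into $\zeta(f)=0$. This gives
$$
\|F^{(n)}\|^2+(\kappa-o(1))\,\mathcal D(F^{(n)})\le\mathbb E[\rho F^{(n)}]+o(1).
$$
The sequence is therefore bounded in $W^{1,2}(\Omega)$. By weak lower semicontinuity, each weak limit point is feasible in (5). The first inequality in (11) then gives $\liminf\mathrm{Err}(f)\ge e(\kappa)$.

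**Upper bound for $0\le\kappa<\infty$.** Choose the weights
$$
w_{j+km}=\frac q2(k+1)(N_j-k)\qquad(1\le j\le m,\ \ 0\le k<N_j).
$$
They sum to one, are $O(1/n)$ by (4), and satisfy $w_{i-m}-w_i=qt_i$. Consequently $\hat\nu_m-\hat\nu_0=q\sum_it_i\xi_i$, and the coefficients in this sum have squared norm $q$.

Extend $P_p$ affinely to a slightly larger open convex set on which the allowed transitions keep positive probability. For a vector $y$ that is positive on these transitions, the function
$$p'\mapsto\sum_{s,s'}y(s,s')\log P_{p'}(s,s'),$$
summed over the allowed transitions, is strictly concave. At $y=\nu_p$, its critical point is $p$ and its Hessian there is $-\mathcal I(p)$.

By the implicit function theorem, the unique critical point $\hat p(y)$ is smooth near the compact set $\{\nu_p:p\in\overline\Omega\}$. Its derivative at $\nu_p$ sends $\xi_i$ to $\mathcal I^{-1}\ell_i$.

Fix a smooth function $F$ that is not identically zero on $\Omega$. Let $G$ be a smooth compactly supported function equal to $F\circ\hat p$ near that compact set. Put $g_t=G(\hat\nu_t)$. This is a function of the prompt because $x$ is fixed and injective.

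Lemma 3 gives $\|g_0-F(p)\|\to0$. Taylor's theorem gives
$$
g_m-g_0=q\,\nabla F^\top\mathcal I^{-1}T+O\big((|\hat\nu_0-\nu|+|\hat\nu_m-\nu|)\,|\hat\nu_m-\hat\nu_0|\big).
$$
By the fourth moment bounds of Lemma 3, the remainder has norm $O(\sqrt{q/n})$. Hence
$$\|g_m-g_0\|^2=q\,(\mathcal D(F)+o(1)).$$
By (10), also $\mathbb E[\bar Rg_0]\to\mathbb E[\rho F]$.

The predictor $\theta g$ is balanced for
$$
\theta=\frac{\mathbb E[\bar Rg_0]}{\|g_0\|^2+\frac\Gamma2\|g_m-g_0\|^2}\ \longrightarrow\ \theta_F=\frac{\mathbb E[\rho F]}{\|F\|^2+\kappa\mathcal D(F)}.
$$
Together with (1), this shows $\limsup\mathrm{Err}^*\le\|\theta_FF-\rho\|^2$.

Finally, let smooth functions $F$ tend to the minimizer of (5) in $W^{1,2}(\Omega)$. The minimizer is nonzero and meets the constraint with equality, so $\theta_F\to1$. The upper bound therefore tends to $e(\kappa)$. ∎

## Appendix C. Proof of Theorem 2

We take $C_0$ large, so that $H\le n^3$ and $1/H+\varepsilon$ is as small as needed. Introduce coordinates $(\alpha,z_1,z_2)$ by
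$$
u=\alpha\,(z_2,\ \beta/\gamma,\ -1),\qquad\beta=1-\frac{z_2}{z_1H}.
$$
We work with $0<\alpha\le1$ and $z\in Q=[3/4,5/4]^2$. On this set $0<\beta\le1-3/(5H)$, and all derivatives of $\beta$ in $z$ are $O(1/H)$. The point $z=(1,1)$ corresponds to exact TD.

**Step 1: convergence on every prompt.** Let $\mathcal V=\{S_0,\dots,S_{n-1}\}$. Define the $\mathcal S\times\mathcal V$ matrix
$$M(s,s')=\sum_kK_k(s)\mathbf 1\{S_{k-1}=s'\},$$
and let $M_{\mathcal V}$ be its restriction to the rows in $\mathcal V$. Let $\hat P$ be the $\mathcal V\times\mathcal S$ matrix obtained by normalizing the rows of $\hat\nu_0$. All three matrices are row-stochastic.

By Assumption 4.1, each row of $M_{\mathcal V}$ has off-diagonal mass at most $\eta=e^{-cb}/\min_kw_k$. Since $\min_kw_k\ge cn^{-3}$, our choice of $b$ gives $\eta\le1/(20H)$. Thus $\|M_{\mathcal V}-I\|_\infty\le2\eta$, and $E=MM_{\mathcal V}^{-1}$ satisfies
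$$\|E\|_\infty\le(1-2\eta)^{-1}\le1+3\eta.$$

Every iterate of (2) lies in the range of $M$, so $v_l=E\,v_l|_{\mathcal V}$. On $\mathcal V$, the recursion is affine with linear part
$$
A=I-\alpha M_{\mathcal V}(I-\beta\hat PE),\qquad
\|A\|_\infty\le1-\alpha(1-\beta-5\eta)\le1-\frac{\alpha}{3H}.
$$
It therefore converges to
$$
v_\infty=z_2E(I-\beta\hat PE)^{-1}r|_{\mathcal V},
$$
which does not depend on $\alpha$. The contraction is strict and uniform over prompts and tasks, so it persists in a neighborhood of these parameters.

The inverse above has norm $O(H)$, and the derivatives of $E$ in $B$ are bounded. Hence $v_\infty=O(H)$, and its derivatives of order $j\le2$ in $(z,B)$ are $O(H^{j+1})$. At $\alpha=1$ we also have $\nabla_\theta v_\infty=O(H^2)$ and $\nabla_\theta A=O(1)$. Differentiating $v_L|_{\mathcal V}=(I-A^L)v_\infty|_{\mathcal V}$ then gives
$$
\|v_L-v_\infty\|_\infty\le CHe^{-L/(3H)},\qquad
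\|\nabla_\theta v_L-\nabla_\theta v_\infty\|_\infty\le CH^2e^{-L/(6H)}. \tag{12}
$$

**Step 2: a smooth formula on typical prompts.** For $y$ near $\nu$, let $P_y$ be the row normalization of $y$. Let $\mu_y$ be its left eigenvector for the eigenvalue one, normalized to sum to one. Put
$$
\rho(y)=\mu_y^\top r,\qquad
h_\beta(y,\cdot)=\big(I-\beta(P_y-\mathbf 1\mu_y^\top)\big)^{-1}(r-\rho(y)\mathbf 1).
$$
By Assumption 2.1, there is an $\epsilon_0>0$ such that, on $|y-\nu|\le2\epsilon_0$, the row sums of $y$ are positive and these functions are smooth. Their derivatives of each fixed order are bounded uniformly over tasks and $\beta\in[0,1]$. Extend them to all $y$ using a smooth cutoff that equals one on $|y-\nu|\le\epsilon_0$.

When $|\hat\nu_0-\nu|\le\epsilon_0$, every state is visited. Then $E=I$, and
$$
v_\infty(s)=\bar v_z(\hat\nu_0,s),\qquad\text{where}\quad\bar v_z(y,s)=z_1H\rho(y)+z_2h_\beta(y,s). \tag{13}
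$$
This expression does not depend on $B$.

By Lemma 3, the probability that this condition fails on either of the two prompts is at most $Ce^{-cn}$. The bounds in Step 1 are polynomial in $H\le n^3$. Replacing $v_\infty$ by $\bar v_z$ therefore changes the expected update and its derivative in $z$ by $O(e^{-cn})$, and we make this replacement in the estimates below. For the same reason, the $B$-component of the infinite-depth expected update is $O(e^{-cn})$.

**Step 3: the expected update.** At infinite depth, define
$$
U(z)=\operatorname{diag}(1/H,1)\,\mathbb E[\delta\,\nabla_zv_\infty(S_n)].
$$
The corresponding derivatives of (13) are
$$
\Phi_1=H^{-1}\partial_{z_1}\bar v_z=\rho(y)+\frac{z_2^2}{z_1^2H^2}\partial_\beta h_\beta,\qquad
\Phi_2=\partial_{z_2}\bar v_z=h_\beta-\frac{z_2}{z_1H}\partial_\beta h_\beta .
$$
The functions $\Phi_1$, $\Phi_2$ and $\Psi=\bar v_z/H$ have uniformly bounded derivatives in $(y,z)$.

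Split the TD error as
$$
\delta=\delta^0_z(\hat\nu_0,S_n,S_{n+1})+\gamma H\big[\Psi(\hat\nu_1,S_{n+1})-\Psi(\hat\nu_0,S_{n+1})\big],
$$
$$
\delta_z^0(y,s,s')=r(s)-z_1\rho(y)+z_2\big(\gamma h_\beta(y,s')-h_\beta(y,s)\big).
$$
Multiply by $\Phi_i(\hat\nu_0,S_n)$ and take expectations.

In the first term, $\delta_z^0\Phi_i$ has bounded derivatives, so (9) replaces $\hat\nu_0$ by $\nu$ at cost $O(1/n)$. In the second term, the bracket equals $\nabla_y\Psi(\hat\nu_0,S_{n+1})^\top D+O(|D|^2)$. By (8), this term contributes $O(H/n^3)$. Differentiation in $z$ produces terms of the same two forms. Hence
$$
\|U-U^0\|_{C^1(Q)}\le C\varepsilon,\qquad
U_i^0(z)=\mathbb E\big[\delta_z^0(\nu,S_n,S_{n+1})\,\Phi_i(\nu,S_n)\big]. \tag{14}
$$

At $z=(1,1)$ we have $\bar v_z(\nu,\cdot)=v_\pi$. The Bellman equation therefore gives $U^0(1,1)=0$.

Write $h=h_1(\nu,\cdot)$, so that $\mu^\top h=0$ and $(I-P)h=r-\rho\mathbf 1$. At $y=\nu$, the following hold up to errors $O(1/H)$ in $C^1(Q)$:
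$$
\Phi_1=\rho,\qquad\Phi_2=h,\qquad
\sum_{s'}P(s,s')\,\delta_z^0(\nu,s,s')=(1-z_1)\rho+(1-z_2)(r(s)-\rho).
$$
Thus $U_i^0(z)=\sigma_i(1-z_i)+O(1/H)$ in $C^1(Q)$, where
$$
\sigma_1=\mathbb E\rho^2,\qquad
\sigma_2=\mathbb E\big[h(S_0)\,((I-P)h)(S_0)\big]=\tfrac12\mathbb E(h(S_1)-h(S_0))^2.
$$
Both are positive by Assumption 4.1 and irreducibility. With (14), we obtain on $Q$
$$
\nabla U=-\operatorname{diag}(\sigma_1,\sigma_2)+O(1/H+\varepsilon),\qquad U(1,1)=O(\varepsilon). \tag{15}
$$

**Step 4: the rest point, its loss and its accuracy.** By (15), the map $z\mapsto z+\operatorname{diag}(\sigma_1,\sigma_2)^{-1}U(z)$ has Lipschitz constant at most $1/2$ on $Q$ in the maximum norm. It moves the center of $Q$ by $O(\varepsilon)$, so it maps $Q$ into itself.

Its fixed point $\hat z$ satisfies $U(\hat z)=0$ and $|\hat z-(1,1)|\le C\varepsilon$. The corresponding discount satisfies $|\hat\beta-\gamma|\le C\varepsilon/H$. Taking $\alpha=1$ gives the stated $\hat u$.

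At $\hat\theta$, the infinite-depth expected update is zero in $u$ and $O(e^{-cn})$ in $B$. By (12), the update at depth $L$ differs from it by at most $CH^3e^{-L/(6H)}$. This proves part 1.

On the event where (13) holds,
$$
v_\infty(s)-v_\pi(s)=H\big[\hat z_1\rho(\hat\nu_0)-\rho\big]+\big[\hat z_2h_{\hat\beta}(\hat\nu_0,s)-h_\gamma(\nu,s)\big].
$$
Both brackets are $O(\varepsilon+|\hat\nu_0-\nu|)$, and the first does not depend on $s$. We have $\mathbb E|\hat\nu_0-\nu|^2\le C/n$, and the complementary event contributes $O(e^{-cn})$. For $L\ge12H\log n$, (12) gives $\|v_L-v_\infty\|_\infty\le C/n$. This proves part 3.

**Step 5: attraction.** The limit $v_\infty$ is invariant under rescaling $u$, so the flow preserves $|u|$. On the sphere through $\hat u$, the pair $z$ is a local chart, and the flow reads
$$
\dot z=\Lambda(z)\operatorname{diag}(H,1)\,U(z),\qquad
\Lambda=\frac{\partial z}{\partial u}\Big(\frac{\partial z}{\partial u}\Big)^{\!\top}\succ0.
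$$
Its linearization at $\hat z$ is $\Lambda N$, where $N=\operatorname{diag}(H,1)\nabla U(\hat z)$. It suffices to show $N+N^\top\prec0$, because $\Lambda(\hat z)^{-1}$ then defines a strict quadratic Lyapunov function.

By (15), $N_{11}\le-H\sigma_1/2$, $N_{22}\le-\sigma_2/2$ and $N_{21}=O(1)$. For the remaining entry, write $\Phi_i^{(t)}=\Phi_i(\hat\nu_t,S_{n+t})$. Then $\partial_{z_2}\delta=\gamma\Phi_2^{(1)}-\Phi_2^{(0)}$. Stationarity gives, up to $O(e^{-cn})$,
$$
\partial_{z_2}U_1=\gamma\,\mathbb E\big[(\Phi_1^{(0)}-\Phi_1^{(1)})\Phi_2^{(1)}\big]-\frac1H\mathbb E\big[\Phi_1^{(0)}\Phi_2^{(0)}\big]+\mathbb E\big[\delta\,\partial_{z_2}\Phi_1^{(0)}\big].
$$
The formula for $\Phi_1$ and (8) give $\|\Phi_1^{(0)}-\Phi_1^{(1)}\|\le C(n^{-3/2}+H^{-2})$. Also $\partial_{z_2}\Phi_1=O(H^{-2})$ and $\delta=O(H)$. Hence $|N_{12}|\le C(1+Hn^{-3/2})$, and
$$
(N_{12}+N_{21})^2\le CH\Big(\frac1H+\frac H{n^3}\Big)<H\sigma_1\sigma_2\le4N_{11}N_{22}.
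$$
Thus $N+N^\top\prec0$, which proves part 2. ∎

## Appendix D. Proof of Theorem 3

Fix $p$, so that the states are independent. Put
$$
\chi_i=\frac{S_i-p}{\sqrt{1-p^2}},\qquad a_i=\mathbb E_p[f_0\chi_i],\qquad y=\|f_1-f_0\|_p,\qquad F(p)=\mathbb E_pf_0.
$$
Differentiating the product law gives $\sqrt{1-p^2}\,F'(p)=\sum_{i=0}^na_i$. Since $f_1$ is independent of $S_0$, we have $|a_0|\le y$. We show that every $a_i$ is $O(y)$.

Fix $0\le i<n$ and put $k=\min\{i,n-1-i\}$. Let $\mathcal B$ be the event that $S_{i-j}\ne S_{i+1+j}$ for all $1\le j\le k$. It has probability at most $2^{-k}$ and does not involve $S_i$ or $S_{i+1}$.

Outside $\mathcal B$, take the smallest $j\ge1$ with $S_{i-j}=S_{i+1+j}$, and reverse the segment between these two positions. This is a probability-preserving involution of $\mathcal B^c$ that exchanges $S_i$ and $S_{i+1}$ and fixes the last state. It also preserves the transition counts, because a closed path on two states crosses equally often in each direction. It therefore preserves $f_0$, and
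$$
a_i-a_{i+1}=\mathbb E_p[f_0X],\qquad X=(\chi_i-\chi_{i+1})\mathbf 1_{\mathcal B},\qquad\|X\|_p^2\le2^{1-k}.
$$

The variable $X$ has conditional mean zero given all states other than $S_i,S_{i+1}$. The windows starting at $t=i+2$ and at $t=i-n-1$ both omit these two states, and one of them has $|t|=k+2$. For that window, $\mathbb E_p[f_tX]=0$. Stationarity and the triangle inequality give $\|f_t-f_0\|_p\le(k+2)y$. Hence
$$
|a_i-a_{i+1}|\le(k+2)\,2^{(1-k)/2}\,y.
$$

Each value of $k$ occurs at most twice, and these coefficients are summable. Thus $|a_i|\le Cy$ for all $i$, and $|F'(p)|\le Cny$.

The Poincaré inequality and (3), with $\Gamma=\gamma H$, now give
$$
\operatorname{Var}(F)\le Cn^2\|f_1-f_0\|^2\le C(1+\zeta(f))\,n^2/H.
$$
Substituting into (11) completes the proof. ∎
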